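\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sph}{\mathcal{S}^{d-1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{\Large\textbf{Uniformly Convergent Asymptotic Expansions for the Bingham Distributions with Arbitrary Matrix Parameter}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ have the Bingham distribution on the unit sphere of $\R^d$, with matrix parameter $\Sigma$ and normalizing constant $\Psi_d(\Sigma)$. Bagyan and Richards expanded $\Cov(X)$ with error $O(d^{-(3-2r)/2})$, assuming that the Frobenius norm of $\Sigma$ is $O(d^{r/2})$ for some $r<1$. We remove the growth condition. We obtain series for $\Psi_d(\Sigma)$ and its gradient, and hence an expansion of $\Cov(X)$, that are both asymptotic and convergent. For every $d$ and every $\Sigma$, the relative error after $2m$ terms is $O\big(m^2\,2^{-m}(1/2)_m/(3\nu/8)_m\big)$, with an explicit absolute constant, where $\nu\in[1,d]$ is the stable rank of a resolvent of $\Sigma$. The error therefore decreases geometrically in $m$, uniformly over the whole Bingham family in all dimensions. For fixed $m$ it is $O(d^{-m})$ on a region that includes all $r<2$. We also prove that, among approximations to $\Cov(X)$ by rational functions of $\Sigma$, both rates are optimal up to an absolute factor in the exponent.
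\end{abstract}

\section{Introduction}

Fix $d\ge2$, and write $\dd x$ for the uniform probability measure on the unit sphere $\Sph\subset\R^d$. The \textit{Bingham distribution} \cite{Bingham} with real symmetric $d\times d$ parameter $\Sigma$ has density $\exp(x'\Sigma x)/\Psi_d(\Sigma)$, where
$$
\Psi_d(\Sigma)=\int_{\Sph}\exp(x'\Sigma x)\dd x .
$$
A random vector $X$ with this distribution has mean zero and covariance matrix
\begin{equation}\label{eq_cov}
\Cov(X)=\frac{\nabla\Psi_d(\Sigma)}{\Psi_d(\Sigma)},\qquad
\nabla\Psi_d(\Sigma)=\int_{\Sph}xx'\exp(x'\Sigma x)\dd x .
\end{equation}

Bagyan and Richards \cite{BR} truncated the zonal polynomial series for $\Psi_d$ and $\nabla\Psi_d$, and bounded the remainders when the Frobenius norm satisfies $\|\Sigma\|\le\gamma_0d^{r/2}$ with $0\le r<1$. Their main result, \cite[Theorem 3.3]{BR}, approximates $\Cov(X)$ to within $O(d^{-(3-2r)/2})$, an order that does not improve when further terms are kept. Their sequel \cite{BR2} treats the matrix Bingham constant under the same growth condition.

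Larger parameters have been studied by other methods. Kume and Wood \cite{KW} introduced saddlepoint approximations to $\Psi_d(\Sigma)$. For $\Sigma=\theta dB$, with $B$ bounded in operator norm, Guionnet and Ma\"ida \cite{GM} found the limit of $d^{-1}\log\Psi_d(\Sigma)$, which can have a phase transition in $\theta$, and Huang \cite{Huang} proved a complete expansion of $\Psi_d(\Sigma)$ in powers of $1/d$ for small $\theta$. Wu, Zhang, and Zhang \cite{WZZ} expanded $\Psi_d(\Sigma)$ and the moments as some eigenvalues tend to $-\infty$; their coefficients are lower-dimensional Bingham integrals, and their constants depend on $d$. Chen and Tanaka \cite{CT} gave a quadrature with $O(N)$ nodes whose absolute error is at most a polynomial times $\exp(-c\sqrt N)$. We know of no earlier expansion whose relative error tends to zero uniformly in $d$ and $\Sigma$. The present article provides one. It applies below, at, and beyond the phase transition, with a single error bound.

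We begin with the contour integral for $\Psi_d(\Sigma)$ and transform its exponent into that of a gamma integral, as in the saddlepoint approximations with non-normal base of Wood, Booth, and Butler \cite{WBB}. The central point is that, for a suitable gamma parameter, this change of variables extends conformally to a domain that depends on neither $d$ nor $\Sigma$. The coefficient inequality of Dieudonn\'e and Rogosinski \cite[Chapter 2]{Duren} then bounds all terms of the expansion at once. Two further devices come from numerical Laplace inversion: expansion in a conformal variable \cite{Weeks}, and a parabolic contour that moves with the order of approximation \cite{WT}. Convergent saddlepoint expansions in other settings were given by L\'opez and Temme \cite{LT}.

In Section \ref{sec_const} we construct the series for $\Psi_d(\Sigma)$, and bound its remainder in Proposition \ref{prop_const}.

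In Section \ref{sec_cov} we treat the gradient and state the main result, Theorem \ref{th_main}. Proposition \ref{prop_power} gives the expansion of $\Cov(X)$ order by order, and Proposition \ref{prop_lower} gives the lower bounds.

Section \ref{sec_appl} contains numerical values of the error bound. The proofs are collected in Appendix \ref{sec_proofs}.

\section{Uniform expansion of the normalizing constant}\label{sec_const}

We write $(a)_m=a(a+1)\cdots(a+m-1)$, and $A\preceq B$ if $B-A$ is positive semidefinite. For symmetric $A$ and positive definite $B$, the \textit{relative error} $\err(A,B)$ is the least $\epsilon\ge0$ such that
$$
(1-\epsilon)B\preceq A\preceq(1+\epsilon)B .
$$
For scalars this is $|A/B-1|$.

Let $\lambda_1\ge\cdots\ge\lambda_d$ be the eigenvalues of $\Sigma$. The function
$$
L(z)=z-\frac12\sum_{j=1}^d\log(z-\lambda_j)
$$
is strictly convex on $(\lambda_1,\infty)$ and tends to $\infty$ at both ends. Let $z_0$ be its minimizer, and set
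$$
P=\tfrac12(z_0I_d-\Sigma)^{-1},\qquad K=\Gamma(d/2)\,e^{L(z_0)} .
$$
The eigenvalues $p_1\ge\cdots\ge p_d>0$ of $P$ have sum $1$, because $L'(z_0)=0$. The large parameter in our expansions is the \textit{stable rank} of $P$,
$$
\nu=\tr(P^2)/p_1^2\in[1,d].
$$

Put
$$
a=3\nu/8,\qquad \ell(s)=s-a-a\log(s/a),
$$
and let $Z:(0,\infty)\to(\lambda_1,\infty)$ be the increasing function determined by
\begin{equation}\label{eq_Z}
L(Z(s))-L(z_0)=\ell(s).
\end{equation}
Given a \textit{base point} $b\ge a$, define coefficients $c_k$ by the Taylor series
\begin{equation}\label{eq_ck}
Z\big(b(1-\xi)^{-2}\big)=\sum_{k=0}^\infty c_k\xi^k,
\end{equation}
and define weights
\begin{equation}\label{eq_omega}
\omega_k=\frac12\Big(\frac ae\Big)^a\sum_{j=1}^k(-1)^{j-1}\binom kj\frac{j\,b^{j/2}}{\Gamma(a+1+j/2)},\qquad k\ge1 .
\end{equation}

No integration is needed to calculate the $c_k$. By \eqref{eq_Z},
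$$
L\Big(\sum_{k\ge0}c_k\xi^k\Big)=L(z_0)+\ell(b)+\sum_{k\ge1}\Big((k+1)b-\frac{2a}{k}\Big)\xi^k .
$$
If $b=a$ then $c_0=z_0$ and $c_1=\sqrt3\,(z_0-\lambda_1)$. If $b>a$ then $c_0$ is the larger root of $L(z)=L(z_0)+\ell(b)$, and $c_1=2(b-a)/L'(c_0)$. In both cases, comparing powers of $\xi$ gives each later $c_k$ from one linear equation involving traces of powers of $(c_0I_d-\Sigma)^{-1}$.

The remainders will be bounded by
\begin{equation}\label{eq_eps}
\epsilon_m(\nu)=18\Big(1+\frac2\nu\Big)\frac{(m+3)^2}{2^m}\,\frac{(1/2)_m}{(3\nu/8)_m}.
\end{equation}
This quantity decreases in $\nu$, and $(1/2)_m/(3/8)_m\le4m/3$. Hence
\begin{equation}\label{eq_two_rates}
\epsilon_m(\nu)\le\min\Big\{\frac{72(m+3)^3}{2^{m}},\ 54(m+3)^2\Big(\frac{4m}{3\nu}\Big)^m\Big\}.
\end{equation}

\begin{proposition}\label{prop_const}
For every $d\ge2$, every symmetric $\Sigma$, and every $b\ge a$,
$$
\Psi_d(\Sigma)=K\sum_{k=1}^\infty\omega_kc_k,
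$$
and the series converges absolutely. Let $m\ge1$.

\textup{(i)} If $b=a+m/2$, then $\err\big(K\sum_{k=1}^{2m}\omega_kc_k,\Psi_d(\Sigma)\big)\le\epsilon_m(\nu)$.

\textup{(ii)} If $b=a$, then this error is at most $\min\{C_m\nu^{-m},Ce^{-c\sqrt m}\}$, where $C_m$ depends only on $m$, and $C,c>0$ are absolute constants.
\end{proposition}

Part (ii) concerns a single series, with terms independent of $m$, that is asymptotic as $\nu\to\infty$ and converges uniformly in $(d,\Sigma)$. Part (i) shows that moving the base point makes the convergence geometric and preserves the asymptotic order. The following one-sided condition ensures that $\nu$ is of order $d$.

\begin{corollary}\label{cor_const}
Suppose that, for some $\delta\in(0,1]$,
\begin{equation}\label{eq_sub}
\lambda_1-d^{-1}\tr\Sigma\le(1-\delta)\,d/2 .
\end{equation}
Then $p_1\le1/(\delta d)$ and $\nu\ge\delta^2d$. In particular, the errors in Proposition \ref{prop_const} are $O(d^{-m})$, with constants depending only on $m$ and $\delta$.
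\end{corollary}

The left side of \eqref{eq_sub} is at most $\|\Sigma\|$. So the condition holds for all large $d$ if $\|\Sigma\|\le\gamma_0d^{r/2}$ with $r<2$. It also holds throughout the range of \cite{Huang}, where the operator norm of $\Sigma$ is less than $d/14$. The threshold $d/2$ cannot be raised: if $\Sigma=\diag(\theta d/2,0,\ldots,0)$ with $\theta>1$, then $p_j<1/(\theta d)$ for $j\ge2$, and $\nu\to1$. Proposition \ref{prop_const} applies to these matrices too.

\section{Uniform expansion of the covariance matrix}\label{sec_cov}

Let $G_k$ be the coefficient of $\xi^k$ in $\frac12\log\big(Z(b(1-\xi)^{-2})I_d-\Sigma\big)$. For $k\ge1$, this is the following polynomial in a resolvent of $\Sigma$:
\begin{equation}\label{eq_Gk}
G_k=\sum_{j=1}^k\frac{(-1)^{j-1}}{2j}
\bigg(\sum_{\substack{k_1+\cdots+k_j=k\\k_1,\ldots,k_j\ge1}}c_{k_1}\cdots c_{k_j}\bigg)(c_0I_d-\Sigma)^{-j}.
\end{equation}

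\begin{proposition}\label{prop_grad}
For every $d\ge2$, every symmetric $\Sigma$, and every $b\ge a$,
$$
\nabla\Psi_d(\Sigma)=K\sum_{k=1}^\infty\omega_kG_k,
$$
and the series converges absolutely. The bounds \textup{(i)} and \textup{(ii)} of Proposition \ref{prop_const} hold also for $\err\big(K\sum_{k=1}^{2m}\omega_kG_k,\nabla\Psi_d(\Sigma)\big)$.
\end{proposition}

Dividing the two series gives our main result.

\begin{theorem}\label{th_main}
Let $d\ge2$, and let $X$ have the Bingham distribution with an arbitrary symmetric parameter $\Sigma$. For every $b\ge a$,
$$
\Cov(X)=\Big(\sum_{k=1}^\infty\omega_kc_k\Big)^{-1}\sum_{k=1}^\infty\omega_kG_k .
$$
Let $m\ge1$ satisfy $\epsilon_m(\nu)<1$, as every $m\ge20$ does, and take $b=a+m/2$. Then
$$
S_m=\Big(\sum_{k=1}^{2m}\omega_kc_k\Big)^{-1}\sum_{k=1}^{2m}\omega_kG_k
$$
is well defined, and
\begin{equation}\label{eq_main}
\frac{1-\epsilon_m(\nu)}{1+\epsilon_m(\nu)}\,\Cov(X)\preceq S_m\preceq\frac{1+\epsilon_m(\nu)}{1-\epsilon_m(\nu)}\,\Cov(X).
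\end{equation}
\end{theorem}

Thus the variance of every linear function of $X$, however small, is approximated with the same relative accuracy. The inequalities \eqref{eq_main} also hold for $b=a$, with the bound of Proposition \ref{prop_const}(ii) in place of $\epsilon_m(\nu)$, whenever that bound is less than $1$.

\begin{corollary}\label{cor_cov}
\textup{(i)} Fix $m\ge1$. Suppose that $\|\Sigma\|\le\gamma_0d^{r/2}$ with $r<2$ or, more generally, that \eqref{eq_sub} holds with a fixed $\delta$ for all large $d$. Then, as $d\to\infty$,
$$
\err(S_m,\Cov(X))=O(d^{-m}),\qquad \|S_m-\Cov(X)\|=O(d^{-m-1/2}).
$$

\textup{(ii)} Fix $N>0$ and take $m=\lceil(N+1)\log_2d\rceil$. Then $\err(S_m,\Cov(X))=O(d^{-N})$ as $d\to\infty$, uniformly over all symmetric $\Sigma$.
\end{corollary}

For comparison, the exponent of $1/d$ in \cite[Theorem 3.3]{BR} is at most $\frac32-r$ and requires $r<1$. In part (i) it is $m+\frac12$, for every $r<2$.

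When $\nu$ is large, it is useful to display the successive orders separately. The classical method of repeated integration by parts (cf.\ Bleistein \cite{Bleistein}) does this without a division of series. Define
$$
(\mathcal D\phi)(z)=-\frac{\mathrm d}{\mathrm dz}\,\frac{\phi(z)-\phi(z_0)}{L'(z)},\qquad R(z)=\tfrac12(zI_d-\Sigma)^{-1},\qquad V_k=(\mathcal D^kR)(z_0).
$$

\begin{proposition}\label{prop_power}
If $\nu\ge4$, then $\Cov(X)\preceq3P$ and, for every $m\ge1$,
$$
-6\Big(\frac{96m}{\nu}\Big)^mP\preceq\Cov(X)-\sum_{k=0}^{m-1}V_k\preceq6\Big(\frac{96m}{\nu}\Big)^mP .
$$
\end{proposition}

For example, $R(z_0+x)=P-2xP^2+4x^2P^3-\cdots$ and $L'=1-\tr R$. The case $m=2$ is therefore
$$
\Cov(X)=P+\frac{2\tr(P^3)}{[\tr(P^2)]^2}\,P^2-\frac{2}{\tr(P^2)}\,P^3+O(\nu^{-2})P,
$$
where the last term is understood in the order $\preceq$ and has an absolute constant.

We turn to optimality. The \textit{degree} of a rational function is the larger of the degrees of its numerator and denominator. By \eqref{eq_Gk}, $S_m=\varrho(\Sigma)$ for a rational function $\varrho$ of degree at most $2m$, whose coefficients depend on $\Sigma$. The approximations in \cite{BR} are also of this type, with $\varrho$ a polynomial. Let
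$$
e_n(\Sigma)=\inf_\varrho\ \err\big(\varrho(\Sigma),\Cov(X)\big),
$$
where $\varrho$ ranges over the real rational functions of degree at most $n$ having no pole at an eigenvalue of $\Sigma$.

\begin{proposition}\label{prop_lower}
There is an absolute constant $C$ such that, for all $n\ge1$ and $d\ge4n$:

\textup{(i)} some $\Sigma$ with $0\preceq\Sigma\preceq\frac d4I_d$ satisfies $e_n(\Sigma)\ge(n/d)^{Cn}$;

\textup{(ii)} some symmetric $d\times d$ matrix $\Sigma$ satisfies $e_n(\Sigma)\ge e^{-Cn}$.
\end{proposition}

The matrices in (i) have $\nu\ge d/4$. For $n$ above an absolute constant, Theorem \ref{th_main} and \eqref{eq_two_rates} give the corresponding upper bounds $(n/d)^{cn}$ and $e^{-cn}$, with $c>0$ absolute. By (ii), no approximation of bounded degree can have relative error tending to zero, uniformly in $\Sigma$, as $d\to\infty$. Moreover, the degree $O(N\log d)$ in Corollary \ref{cor_cov}(ii) is of the least possible order.

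\section{Implications for applications}\label{sec_appl}

The applications surveyed in \cite[Section 4]{BR} have dimensions between $20$ and $62{,}501$. To use the bounds of that article, one first selects $\gamma_0$ and $r$. Here the only input is $\nu$, which is calculated from $\Sigma$ by solving the monotone equation $L'(z_0)=0$. Table \ref{table} lists values of \eqref{eq_eps}. Its first row is valid for every Bingham distribution in every dimension.

\begin{table}[ht]
\centering
\caption{The bound $\epsilon_m(\nu)$ for $2m$ terms, rounded upward.}\label{table}
\medskip
\begin{tabular}{rcccc}
\toprule
$\nu$&$m=3$&$m=6$&$m=10$&$m=30$\\
\midrule
1&$>1$&$>1$&$>1$&$1.2\times10^{-4}$\\
20&$2.8\times10^{-1}$&$4.5\times10^{-3}$&$4.6\times10^{-5}$&$4.6\times10^{-13}$\\
100&$2.8\times10^{-3}$&$9.3\times10^{-7}$&$1.2\times10^{-10}$&$2.6\times10^{-25}$\\
1000&$2.9\times10^{-6}$&$1.3\times10^{-12}$&$3.1\times10^{-20}$&$9.7\times10^{-52}$\\
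\bottomrule
\end{tabular}
\end{table}

At $d=62{,}501$, the tables of \cite{BR} concern matrices with $\|\Sigma\|<63$. In the same dimension, Corollary \ref{cor_const} with $\delta=1/2$ gives $\epsilon_3(\nu)<10^{-9}$ whenever $\|\Sigma\|\le15{,}625$.

To approximate $\Cov(X)$ with relative error at most $\eta$, it suffices to choose $m$ so that $\epsilon_m(\nu)\le\eta/(2+\eta)$. These are bounds on truncation error. The sum \eqref{eq_omega} alternates, and should be evaluated in extended precision.

\appendix
\section{Appendix: Proofs}\label{sec_proofs}

\subsection{The proofs of Propositions \ref{prop_const} and \ref{prop_grad}}

By orthogonal invariance we may assume that $\Sigma=\diag(\lambda_1,\ldots,\lambda_d)$. Then $\Cov(X)$ is diagonal. All logarithms and powers take their principal values. By a \textit{loop} we mean a path in a plane slit along a left half-line that comes from infinity with argument tending to $-\pi$ and returns to infinity with argument tending to $\pi$. By Cauchy's theorem, the integrals below do not depend on the choice of loop.

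A Gaussian integral in polar coordinates shows that
$$
\prod_{j=1}^d(z-\lambda_j)^{-1/2}=\int_{\Sph}(z-x'\Sigma x)^{-d/2}\dd x
$$
for $z>\lambda_1$, and hence on $\C\setminus(-\infty,\lambda_1]$. Hankel's formula, $(2\pi i)^{-1}\int e^ss^{-t}\dd s=1/\Gamma(t)$, now yields the known representation (see \cite{KW} and \cite[Theorem 2.2]{WZZ})
\begin{equation}\label{eq_hankel}
\Psi_d(\Sigma)\,\E\prod_{j\in A}X_j^2=\frac{\Gamma(d/2)}{2\pi i}\int e^{L(z)}\prod_{j\in A}\frac1{2(z-\lambda_j)}\dd z,\qquad A\subseteq\{1,\ldots,d\}.
\end{equation}
Here the case $A=\emptyset$ is immediate, and the others follow by differentiating in the $\lambda_j$.

Set $q_j=p_j/p_1\in(0,1]$, so that $q_1=1$, $\sum q_j^2=\nu$, and $\sum q_j=1/p_1$. Substitute $z=z_0+w/(2p_1)$, with $w\in D=\C\setminus(-\infty,-1]$. Then $z-\lambda_j=(1+q_jw)/(2p_j)$, and
$$
L(z)-L(z_0)=\frac\nu2h(w),\qquad h(w)=\frac1\nu\sum_{j=1}^d\big(q_jw-\log(1+q_jw)\big).
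$$
For $0\le q\le1$, let $f_q(w)=q^{-1}\log(1+qw)$, with $f_0(w)=w$, and let
$$
J(q)=\frac1{2\pi i}\int e^{\nu h(w)/2}f_q'(w)\dd w .
$$
By \eqref{eq_hankel},
\begin{equation}\label{eq_J}
\Psi_d(\Sigma)=\frac{K}{2p_1}J(0),\qquad [\nabla\Psi_d(\Sigma)]_{jj}=\frac{K}{2p_1}\,p_jJ(q_j).
\end{equation}

We record a criterion for loops. Suppose that $w(y)$, $y\in\R$, is a smooth path in $D$, that $\Im w(y)$ has the sign of $y$, and that $h(w(y))/y^2$ has a negative limit as $|y|\to\infty$. Since $\Re h$ is bounded below on bounded subsets of $D$, we have $w(y)\to\infty$. Since $h(w)/w$ has a positive limit at infinity, $w(y)/y^2$ has a negative limit. So the path is a loop.

Call an analytic function \textit{typically real} if its imaginary part always has the same sign as the imaginary part of its argument. Each $f_q$ is typically real on $D$. If $F(\xi)=\sum g_k\xi^k$ is typically real on the unit disc, then its coefficients are real and satisfy the Dieudonn\'e--Rogosinski inequality
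\begin{equation}\label{eq_DR}
|g_k|\le kg_1,\qquad k\ge1 .
\end{equation}
Indeed, $g_k\rho^k=\frac2\pi\int_0^\pi\Im F(\rho e^{i\phi})\sin k\phi\dd\phi$ for $\rho<1$, and $|\sin k\phi|\le k\sin\phi$ on $[0,\pi]$.

We use two facts whose proofs are deferred to Section \ref{sec_lemmas}. By Lemma \ref{lem_map}, there is a typically real function $W$ from the half-plane $\Re\sigma>1/2$ into $D$ such that
\begin{equation}\label{eq_W}
\frac\nu2h(W(\sigma))=\ell(a\sigma^2),\qquad W(1)=0,\qquad W'(1)=\sqrt3,
\end{equation}
and $W$ is increasing on $(1/2,\infty)$. By Lemma \ref{lem_lower},
\begin{equation}\label{eq_Jlower}
J(q)\ge\frac{1}{(1+2/\nu)\sqrt{\pi\nu}},\qquad 0\le q\le1 .
\end{equation}

\medskip\noindent\textit{The series.}
Let $\sigma_0=\sqrt{b/a}\ge1$. The function
$$
F_q(\xi)=f_q\Big(W\Big(\frac{\sigma_0}{1-\xi}\Big)\Big)=\sum_{k=0}^\infty g_k(q)\xi^k
$$
is typically real on the unit disc, because $\Re(1-\xi)^{-1}>1/2$ there. By \eqref{eq_Z} and \eqref{eq_W}, $Z(a\sigma^2)=z_0+W(\sigma)/(2p_1)$ for $\sigma>1/2$. Thus \eqref{eq_ck} is well defined and, for $k\ge1$,
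\begin{equation}\label{eq_dictionary}
c_k=\frac{g_k(0)}{2p_1},\qquad [G_k]_{jj}=\frac{p_j\,g_k(q_j)}{2p_1}.
\end{equation}
In view of \eqref{eq_J} and \eqref{eq_dictionary}, both propositions will follow if we show that $J(q)=\sum_{k\ge1}\omega_kg_k(q)$ and prove the stated bounds for
$$
T_m(b)=\sup_{0\le q\le1}\ \frac1{J(q)}\sum_{k>2m}|\omega_kg_k(q)| .
$$

When $b=a$ we have $g_1(q)=\sqrt3$. By \eqref{eq_DR}, the coefficient of $(1-1/\sigma)^k$ in $f_q(W(\sigma))$ is then at most $\sqrt3\,k$ in absolute value. Differentiating that series at $\sigma_0$ gives, for general $b$,
\begin{equation}\label{eq_g1}
g_1(q)=\sigma_0(f_q\circ W)'(\sigma_0)\le\frac{\sqrt3}{\sigma_0}\sum_{k\ge1}k^2\Big(1-\frac1{\sigma_0}\Big)^{k-1}=\sqrt3\,\sigma_0(2\sigma_0-1).
\end{equation}

By the criterion above, $w=W(\sigma_0(1+iy))$, $y\in\R$, is a loop. On it put $s=b(1+iy)^2$ and $\xi=1-\sqrt{b/s}=iy/(1+iy)$. Then
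\begin{equation}\label{eq_termwise}
J(q)=\frac1{2\pi i}\int e^{\ell(s)}\dd F_q(\xi),\qquad \omega_k=\frac1{2\pi i}\int e^{\ell(s)}\dd(\xi^k).
\end{equation}
The second formula follows from $e^{\ell(s)}=(a/e)^ae^ss^{-a}$, the binomial theorem, and Hankel's formula.

Write $Y=y^2$ and $\rho=|\xi|$. Along the path,
$$
\rho^2=\frac Y{1+Y},\qquad |\mathrm d\xi|=(1-\rho^2)\dd y,\qquad |e^{\ell(s)}|=\frac{e^{\ell(b)-bY}}{(1+Y)^a}.
$$
With $n=2m+1$ and $v=\rho/(1-\rho)=Y+\sqrt{Y(1+Y)}\le2Y+\frac12$, we have
$$
(1-\rho^2)\sum_{k\ge n}k^2\rho^{k-1}=\rho^{2m}(1+\rho)\big[n^2+(2n+1)v+2v^2\big]\le2\rho^{2m}Q_m(Y),
$$
where
$$
Q_m(Y)=4m^2+6m+3+(8m+10)Y+8Y^2 .
$$
Together with \eqref{eq_DR}, this justifies termwise integration in \eqref{eq_termwise}, proves absolute convergence, and gives
$$
\sum_{k>2m}|\omega_kg_k(q)|\le\frac{g_1(q)}\pi\,\mathcal I,\qquad
\mathcal I=\int_0^\infty e^{\ell(b)-bY}\frac{Y^{m-1/2}}{(1+Y)^{a+m}}\,Q_m(Y)\dd Y .
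$$
Using \eqref{eq_Jlower}, \eqref{eq_g1}, and $3\nu\sigma_0^2=8b$, we conclude that
\begin{equation}\label{eq_master}
T_m(b)\le\Big(1+\frac2\nu\Big)(2\sigma_0-1)\sqrt{\frac{8b}\pi}\ \mathcal I .
\end{equation}

\medskip\noindent\textit{The bound} (i).
Recall that $\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x+\vartheta(x)}$ for $x>0$, where $\vartheta$ is decreasing and $0<\vartheta(x)<1/(12x)$. By the duplication formula,
\begin{equation}\label{eq_stirling}
\Gamma(x+\tfrac12)=\sqrt{2\pi}\,(x/e)^xe^{\vartheta(2x)-\vartheta(x)} .
\end{equation}
Let $t=m/2$ and $b=a+t$, so that $b+t=a+m$ and $e^{\ell(b)}=e^t(a/b)^a$. The weighted arithmetic-geometric mean inequality gives
$$
(1+Y)^{a+m}\ge\frac{(a+m)^{a+m}}{b^bt^t}\,Y^t .
$$
Let $Y_*$ have the gamma distribution with shape $t+\frac12$ and rate $b$. Then, by \eqref{eq_stirling},
$$
\mathcal I\le\frac{a^a(et)^t\,\Gamma(t+\frac12)}{\sqrt b\,(a+m)^{a+m}}\,\E Q_m(Y_*)
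\le\sqrt{\frac{2\pi}b}\ \frac{a^am^m}{2^m(a+m)^{a+m}}\,\E Q_m(Y_*).
$$
Since $a\ge3/8$ and $t\ge1/2$, we have $\E Y_*\le8/7$ and $\E Y_*^2\le128/49$. Hence
$$
\E Q_m(Y_*)\le4m^2+16m+36\le4(m+3)^2.
$$
Also, $2\sigma_0-1=\sqrt{4+2m/a}-1\le\sqrt{2(1+m/a)}$. So \eqref{eq_master} gives
$$
T_m(b)\le16\Big(1+\frac2\nu\Big)\frac{(m+3)^2}{2^m}\,\sqrt{2(1+m/a)}\,\frac{a^am^m}{(a+m)^{a+m}} .
$$
Finally, Stirling's formula and \eqref{eq_stirling} show that
$$
\frac{(1/2)_m}{(a)_m}=\frac{\Gamma(m+\frac12)\Gamma(a)}{\sqrt\pi\,\Gamma(a+m)}\ge e^{-1/12}\sqrt{2(1+m/a)}\,\frac{a^am^m}{(a+m)^{a+m}} .
$$
As $16e^{1/12}<18$, we obtain $T_m(b)\le\epsilon_m(\nu)$.

\medskip\noindent\textit{The bound} (ii).
Take $b=a$ and discard the factor $(1+Y)^{-a}$ in $\mathcal I$. If $\zeta$ is a standard normal variable and $Y_*=4\zeta^2/(3\nu)$, then \eqref{eq_master} gives
$$
T_m(a)\le3\sqrt8\ \E\Big[\Big(\frac{Y_*}{1+Y_*}\Big)^mQ_m(Y_*)\Big].
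$$
Since $\nu\ge1$, this is at most $C_m\nu^{-m}$. The right side is largest when $\nu=1$. Splitting the expectation at $\zeta^2=\sqrt m$ then bounds it by $Ce^{-c\sqrt m}$. \hfill$\Box$

\subsection{The proofs of Theorem \ref{th_main}, Proposition \ref{prop_power}, and the corollaries}

\noindent\textit{Proof of Theorem \ref{th_main}}:
The first formula follows from \eqref{eq_cov} and the two propositions just proved. The first bound in \eqref{eq_two_rates} is less than $1$ for $m\ge20$. After multiplication by $K$, the scalar sum in $S_m$ lies between $(1\pm\epsilon_m(\nu))\Psi_d(\Sigma)$, so it is positive. The matrix sum likewise lies between $(1\pm\epsilon_m(\nu))\nabla\Psi_d(\Sigma)$. Division gives \eqref{eq_main}. \hfill$\Box$

\bigskip\noindent\textit{Proof of Proposition \ref{prop_power}}:
By Jordan's lemma, the loop defining $J(q)$ can be replaced by the imaginary axis. By concavity, $\log(1+q_j^2y^2)\ge q_j^2\log(1+y^2)$. For $\nu\ge4$ it follows that
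$$
|e^{\nu h(iy)/2}|=\prod_j(1+q_j^2y^2)^{-1/4}\le(1+y^2)^{-\nu/4}\le(1+\nu y^2/4)^{-1}.
$$
Define $\langle\phi\rangle=(2\pi iJ(0))^{-1}\int_{i\R}e^{\nu h/2}\phi\dd w$. Then \eqref{eq_Jlower} gives
\begin{equation}\label{eq_three}
|\langle\phi\rangle|\le\tfrac32\sqrt\pi\,\sup_{i\R}|\phi|\le3\sup_{i\R}|\phi| .
\end{equation}
We have $\E X_j^2=p_j\langle\phi_j\rangle$ with $\phi_j(w)=1/(1+q_jw)$. Thus $\Cov(X)\preceq3P$.

In the variable $w$, the operator is $\mathcal D\phi=-\frac2\nu\big((\phi-\phi(0))/h'\big)'$, and $[V_k]_{jj}=p_j(\mathcal D^k\phi_j)(0)$. If $\Re w\ge-1/2$ then $v=w/(1+w)$ satisfies $|v|\le1$, and
$$
h'(w)=v\sum_j\frac{q_j^2}{\nu}\cdot\frac1{1-(1-q_j)v}.
$$
Each of the last fractions has real part at least $1/2$, so $|h'(w)|\ge|v|/2$. In particular, $|h'|\ge1/6$ on each line $\Re w=-\tau$ with $1/4\le\tau\le1/2$.

Suppose that $\phi$ is rational and bounded by $B$ on $\Re w\ge-\tau$. Then $(\phi-\phi(0))/h'$ has no pole in that half-plane or at infinity. By the maximum principle it is bounded there by $12B$. By Cauchy's estimate, $|\mathcal D\phi|\le96mB/\nu$ on $\Re w\ge-\tau+1/(4m)$. Starting from $|\phi_j|\le2$ on $\Re w\ge-1/2$, we obtain
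$$
\sup_{i\R}|\mathcal D^k\phi_j|\le2(96m/\nu)^k,\qquad 0\le k\le m .
$$
Integration by parts gives $\langle\phi\rangle=\phi(0)+\langle\mathcal D\phi\rangle$ for $\phi=\mathcal D^k\phi_j$, $k<m$. Therefore
$$
\langle\phi_j\rangle=\sum_{k=0}^{m-1}(\mathcal D^k\phi_j)(0)+\langle\mathcal D^m\phi_j\rangle,
$$
and \eqref{eq_three} completes the proof. \hfill$\Box$

\bigskip\noindent\textit{Proof of Corollary \ref{cor_const}}:
Let $\bar\lambda=d^{-1}\tr\Sigma$. By Jensen's inequality, $1=\tr P\ge d/(2(z_0-\bar\lambda))$. Hence $z_0-\lambda_1\ge\delta d/2$, that is, $p_1\le1/(\delta d)$. Since $\tr(P^2)\ge1/d$, we get $\nu\ge\delta^2d$. \hfill$\Box$

\bigskip\noindent\textit{Proof of Corollary \ref{cor_cov}}:
The bounds on the relative error follow from \eqref{eq_main}, \eqref{eq_two_rates}, and Corollary \ref{cor_const}. In part (i), Proposition \ref{prop_power} gives $\|\Cov(X)\|\le3\|P\|\le3\sqrt{p_1}=O(d^{-1/2})$ for large $d$. Since $S_m$ and $\Cov(X)$ are both diagonal, $\|S_m-\Cov(X)\|\le\err(S_m,\Cov(X))\,\|\Cov(X)\|$. \hfill$\Box$

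\subsection{The proof of Proposition \ref{prop_lower}}

We use the classical fact that a Loewner matrix of divided differences of a rational function has rank at most the degree of the function. Put $N=2n$, $\alpha=d/2\ge N$, and $\varepsilon=n/d\le1/4$. For complex $t$ with $|t|\le1$, let
$$
\tau_k=\frac{tdk}{8N},\qquad \Sigma_t=\diag(\tau_1,\ldots,\tau_{2N},0,\ldots,0),
$$
and define the $N\times N$ matrix $H(t)$ by
$$
H_{jk}(t)=d^{j+k}\int_{\Sph}x_1^2\cdots x_j^2\;x_{N+1}^2\cdots x_{N+k}^2\,\exp(x'\Sigma_tx)\dd x .
$$

The moments $\int\prod x_l^{2r_l}\dd x=\prod(1/2)_{r_l}/(\alpha)_{\sum r_l}$ are at most the corresponding moments of the normal distribution with mean zero and covariance $I_d/d$. Expanding the exponential and using $|\tau_k|\le d/4$, we find that
\begin{equation}\label{eq_Hupper}
|H_{jk}(t)|\le2^{N+j+k},\qquad d\,\Big|\int_{\Sph}x_k^2\exp(x'\Sigma_tx)\dd x\Big|\le2^{N+1}.
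\end{equation}
So all singular values of $H(t)$ are at most $N8^N\le\varepsilon^{-2N}$.

At $t=0$,
$$
H_{jk}(0)=\frac{\alpha^{j+k}}{(\alpha)_{j+k}}=\frac{\alpha^{j+k}(\alpha+j+k)_{N-k}}{(\alpha)_{N+j}},
$$
and $(\alpha+j+k)_{N-k}$ is a monic polynomial in $j$ of degree $N-k$. Vandermonde's formula, with $(\alpha)_{N+j}\le9^N\alpha^{N+j}$ and $(j-1)!\ge N^{j-1}e^{-N}$, gives
$$
|\det H(0)|=\prod_{j=1}^N\frac{\alpha^{N+1}(j-1)!}{(\alpha)_{N+j}}\ge\Big(\frac{N}{9e\alpha}\Big)^{N^2}\ge\varepsilon^{3N^2}.
$$
Let $\theta>0$ be the harmonic measure of the slit $[1/2,1]$, seen from $0$, in the slit unit disc. By the two-constants theorem \cite[Section 4.3]{Ransford}, every entire function $f$ satisfies
$$
|f(0)|\le\Big(\max_{[1/2,1]}|f|\Big)^\theta\Big(\max_{|t|\le1}|f|\Big)^{1-\theta}.
$$
Hence $|\det H(t)|\ge\varepsilon^{5N^2/\theta}$ for some $t\in[1/2,1]$. Fix this $t$, and set $\Sigma=\Sigma_t$ and $H=H(t)$. If $s_{n+1}$ is the $(n+1)$st largest singular value of $H$, then $|\det H|\le\varepsilon^{-2Nn}s_{n+1}^n$. So, for an absolute constant $C'$,
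\begin{equation}\label{eq_singular}
s_{n+1}\ge\varepsilon^{C'n}.
\end{equation}

Define $F(\tau_k)=\E X_k^2$ for $1\le k\le2N$, and denote divided differences by square brackets. The divided difference of $\tau\mapsto1/(z-\tau)$ at a set of nodes is the product of its values at those nodes. Thus \eqref{eq_hankel} gives
$$
H_{jk}=d\,\Psi_d(\Sigma)\,\alpha^{j+k-1}F[\tau_1,\ldots,\tau_j,\tau_{N+1},\ldots,\tau_{N+k}].
$$
Let $\varrho$ be admissible in the definition of $e_n(\Sigma)$, with relative error $\eta$. Define $\widetilde H$ by the same formula with $\varrho$ in place of $F$. If $\varrho=A/B$, then
$$
\varrho[x,y]=\frac{A(x)B(y)-A(y)B(x)}{(x-y)B(x)B(y)}
$$
is a sum of at most $n$ products of a function of $x$ and a function of $y$. Taking divided differences in $x$ at $\tau_1,\ldots,\tau_j$ and in $y$ at $\tau_{N+1},\ldots,\tau_{N+k}$ shows that $\widetilde H$ has rank at most $n$.

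The nodes are at least $\alpha/(8N)$ apart. A divided difference of order $l$ is therefore at most $(16N/\alpha)^l/l!$ times the largest absolute value at the nodes. By \eqref{eq_Hupper}, each entry of $H-\widetilde H$ is at most $\eta\,2^{N+1}e^{16N}$ in absolute value. Hence $s_{n+1}\le\eta N2^{N+1}e^{16N}$, and \eqref{eq_singular} proves (i).

For (ii), let $\Sigma_*$ be the matrix given by (i) in dimension $4n$, and take $\Sigma=\diag(\Sigma_*,-\kappa I_{d-4n})$. As $\kappa\to\infty$, the law of $X$ converges weakly to the Bingham distribution with parameter $\Sigma_*$ on the subsphere of the first $4n$ coordinates. So the moments $\E X_k^2$, $k\le4n$, converge to the positive moments of that distribution. It follows that $e_n(\Sigma)\ge\frac12\,4^{-Cn}$ for large $\kappa$, and enlarging $C$ proves (ii). \hfill$\Box$

\subsection{The proofs of (\ref{eq_W}) and (\ref{eq_Jlower})}\label{sec_lemmas}

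Since $qw-\log(1+qw)=w^2\int_0^qx(1+xw)^{-1}\dd x$, we can write
$$
h(w)=\tfrac12w^2M(w),\qquad M(w)=\int_0^1\frac{\mu(\mathrm dx)}{1+xw},
$$
where $\mu$ is the probability measure on $[0,1]$ with density $(2x/\nu)\,\#\{j:q_j\ge x\}$. If $\Im w>0$, then $M(w)\ne0$ and $-\arg w<\arg M(w)<0$. If $w>-1$, then $M(w)>0$. Hence
$$
u(w)=w\sqrt{M(w)}
$$
is analytic and typically real on $D$, with $h=u^2/2$, $u(0)=0$, and $u'(0)=1$.

\begin{lemma}\label{lem_map}
The function $u$ is injective, and $u(D)$ contains the imaginary axis. There is a typically real function $W:\{\Re\sigma>1/2\}\to D$, increasing on $(1/2,\infty)$, that satisfies \eqref{eq_W}.
\end{lemma}

\noindent\textit{Proof.}
In the upper half-plane,
$$
\Im h'(w)=\frac1\nu\sum_j\frac{q_j^2\,\Im w}{|1+q_jw|^2}>0 .
$$
Integrating $h'$ along segments shows that $h$ is injective there (the Noshiro--Warschawski argument), and likewise in the lower half-plane. On $(-1,\infty)$, the function $u$ increases strictly from $-\infty$ to $\infty$. As $u$ is typically real, it is injective on $D$, and $\R\subset u(D)$.

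Next, we claim that every boundary point $v$ of $u(D)$ with $\Im v>0$ satisfies
\begin{equation}\label{eq_boundary}
\Im\frac{v^2}2<0,\qquad\text{and either}\quad \Im\frac{v^2}2<-\frac\pi3\quad\text{or}\quad\Re\frac{v^2}2>0.48 .
\end{equation}
Write $v=\lim u(w_n)$ with $\Im w_n>0$. Since $u(D)$ is open, the $w_n$ have no limit point in $D$. Also $|h|\to\infty$ at infinity and at each point $-1/q_j$. So a subsequence converges to a point $-x$, where $x>1$ and $q_jx\ne1$ for all $j$.

Let $\beta=\nu^{-1}\#\{j:q_jx>1\}$, which is positive because $q_1=1$. Then $\Im(v^2/2)=-\pi\beta<0$, and
$$
\Re\frac{v^2}2=\frac1\nu\sum_j\big(-q_jx-\log|1-q_jx|\big).
$$
A term with $q_jx<1$ is at least $q_j^2x^2/2$, and the $q_j^2$ in these terms have sum at least $\nu(1-\beta)$. A term with $q_jx>1$ is at least $-x-\log(x-1)$. Therefore
$$
\Re\frac{v^2}2\ge(1-\beta)\frac{x^2}2-\beta\big(x+\log(x-1)\big).
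$$
The right side is affine in $\beta$, and exceeds $1/2$ at $\beta=0$. At $\beta=1/3$, the inequality $\log(x-1)\le2x-3-\log2$ shows that it is at least
$$
\tfrac13(x^2-3x+3+\log2)\ge\tfrac13\big(\tfrac34+\log2\big)>0.48 .
$$
Thus $\Re(v^2/2)>0.48$ whenever $\beta\le1/3$, which proves \eqref{eq_boundary}. By \eqref{eq_boundary} and conjugation, the imaginary axis misses the boundary of $u(D)$. It contains $0$, so it lies in $u(D)$.

Now let $u_1$ be the function $u$ formed from the single number $q_1=1$, so that $u_1(w)^2/2=w-\log(1+w)$. On $\Re\sigma>1/2$ define the typically real function
$$
U(\sigma)=\frac{\sqrt3}2\,u_1(\sigma^2-1),\qquad\text{for which}\qquad \frac{U(\sigma)^2}2=\frac34\big(\sigma^2-1-2\log\sigma\big)=\frac2\nu\,\ell(a\sigma^2).
$$
Suppose that $\Im\sigma>0$, and put $x=\Re\sigma>1/2$ and $\phi=\arg\sigma\in(0,\pi/2)$. Then
$$
\Im\frac{U^2}2=\frac32(x^2\tan\phi-\phi)>\frac32\Big(\frac{\tan\phi}4-\phi\Big)\ge\frac{3\sqrt3}8-\frac\pi2>-\frac\pi3 .
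$$
If this imaginary part is negative, then $x<1$, since $\tan\phi>\phi$. In that case
$$
\Re\frac{U^2}2\le\frac34(x^2-1-2\log x)\le\frac34\Big(2\log2-\frac34\Big)<0.478 .
$$
So $U(\sigma)$ does not satisfy \eqref{eq_boundary}. By conjugation, and because $\R\subset u(D)$, the range of $U$ misses the boundary of $u(D)$. That range is connected and contains $0$, so it lies in $u(D)$. Since $U(1)=0$ and $U'(1)=\sqrt3$, the function $W=u^{-1}\circ U$ has the required properties. \hfill$\Box$

\bigskip
It remains to prove \eqref{eq_Jlower}. The case $q=0$ amounts to a lower bound for the density of a positive Gaussian quadratic form at its mean; Power \cite{Power} obtained a dimension-free bound for that density by another method. We need a bound on the scale $\nu^{-1/2}$ that holds for all $q$.

\begin{lemma}\label{lem_lower}
The inequality \eqref{eq_Jlower} holds for $0\le q\le1$.
\end{lemma}

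\noindent\textit{Proof.}
Fix $t>0$, and let $w=u^{-1}(it)$ and $\theta_q=\Im f_q(w)$. We first show that
\begin{equation}\label{eq_arctan}
\theta_q\ge\theta_1\ge\arctan t .
\end{equation}
Write $1/w=-\chi-i\psi$, where $\psi>0$, and let $\Delta(x)=(x-\chi)^2+\psi^2$. The imaginary and real parts of $wM(w)=-t^2/w$ give
$$
\int\frac{\mu(\mathrm dx)}{\Delta(x)}=t^2,\qquad \int\frac{(x-\chi)\,\mu(\mathrm dx)}{\Delta(x)}=t^2\chi .
$$
So $\tilde\mu=\mu/(t^2\Delta)$ is a probability measure on $[0,1]$ with mean $2\chi$, and $0<\chi<1/2$. By Jensen's inequality,
$$
t^{-2}=\int\Delta\dd\tilde\mu\ge\Delta(2\chi)=|w|^{-2},
$$
that is, $|w|\ge t$.

Put $\kappa=-\Re w=\chi|w|^2\in(0,|w|^2/2)$. If $\kappa\ge1$, then $\theta_1=\arg(1+w)\ge\pi/2$. If $\kappa<1$, then
$$
(\Im w)^2-|w|^2(1-\kappa)^2=\kappa\big(|w|^2(2-\kappa)-\kappa\big)>0,
$$
so $\tan\theta_1\ge|w|\ge t$. This proves the second inequality in \eqref{eq_arctan}.

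For the first, note that $\theta_q=q^{-1}\int_0^q\psi\,\Delta(x)^{-1}\dd x$. The function $q^2\,\mathrm d\theta_q/\mathrm dq$ vanishes at $0$. Its derivative, $q(\psi/\Delta)'(q)$, is positive for $0<q<\chi$ and negative for $q>\chi$. Hence $\theta_q$ first increases strictly and then, possibly, decreases. Now
$$
0=\nu\Im h(w)=\sum_jq_j(\theta_0-\theta_{q_j}),
$$
so $\theta_{q_j}\le\theta_0$ for some $j$. That $q_j$ lies on the decreasing part, whence $\theta_1\le\theta_{q_j}\le\theta_0$. Therefore $\theta_q\ge\min\{\theta_0,\theta_1\}=\theta_1$, and \eqref{eq_arctan} is proved.

The path $w(t)=u^{-1}(it)$, $t\in\R$, has $h(w(t))=-t^2/2$. By the criterion for loops, it is a loop with $|w(t)|=O(t^2)$ as $|t|\to\infty$. Also $w(-t)=\overline{w(t)}$. Integrating by parts, applying \eqref{eq_arctan}, and integrating by parts again, we obtain
$$
J(q)=\frac1\pi\int_0^\infty\frac{\nu t}2\,e^{-\nu t^2/4}\,\Im f_q(w(t))\dd t
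\ge\frac1\pi\int_0^\infty\frac{e^{-\nu t^2/4}}{1+t^2}\dd t
=\frac1{\sqrt{\pi\nu}}\,\E\frac1{1+2\zeta^2/\nu},
$$
where $\zeta$ is standard normal. Jensen's inequality now gives \eqref{eq_Jlower}. \hfill$\Box$

\end{document}
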